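\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title{AdaRankShrink: Low-Rank Iterates at the Optimal Rate for Memory-Efficient Non-Convex Training}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gradient projection methods save memory when $r$ singular directions carry a fraction $\theta$ of the squared gradient norm. For AdaRankGrad, Refael et al.\ give a bound of $O(\eps^{-2})$ steps to reach squared gradient norm $\eps$, assuming reversible layers, a bounded loss and bounded gradients. Later analyses of projection methods have better rates, but allow the accumulated weight change to become full rank. Analyses of LoRA keep that change low rank, but for general smooth losses they control only the gradients of the factors.

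We control the full gradient and the accumulated rank together. For any $\beta$-smooth non-convex loss with initial gap $\Delta$, a variant of AdaRankGrad finds an $\eps$-critical point in $O(\beta\Delta/(\theta\eps))$ steps. This point differs from the initial weights by a matrix of rank at most $16r/(3\theta)$, where $r$ is the largest projection rank used. All intermediate iterates satisfy the same bound up to a logarithmic factor. The result extends to stochastic gradients. Lower bounds show that the output rank, the number of steps and the number of samples are optimal up to constants for a guarantee of this kind. Without our modification, the accumulated rank can be $\Omega(\beta\Delta/\eps)$ even when every gradient has rank at most two.
\end{abstract}

\section{Introduction}

Memory is a main constraint in training and fine-tuning large language models. LoRA \cite{lora} addresses it by freezing the initial weights $W_0$ and learning a low-rank adapter. This produces a compact result, but training may stop where the full gradient is still large. GaLore \cite{galore} projects the gradient onto a changing low-dimensional subspace and adds each step to the weights. This trains all parameters, but no longer produces a compact adapter.

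AdaRankGrad, due to Refael, Svirsky, Shustin, Huleihel and Lindenbaum \cite{ada}, makes the second approach adaptive. It selects the smallest subspace retaining a fraction $\theta=1-\eta_{\rm th}$ of the squared gradient norm, and replaces it when the projected gradient becomes small. Theorem~2 of \cite{ada} treats plain gradient steps on a $\beta$-smooth loss bounded by $M$, with reversible layers and gradients bounded by $D$. Its proof uses exact gradients and gives an $\eps$-critical point, meaning $\|\nabla f\|_F^2\le\eps$, after $O(\beta MD^2/(\theta\eps)^2)$ steps. The authors also suggest extracting an adapter by factorizing $W_T-W_0$, but do not bound its rank.

\paragraph{Our approach and theoretical results.}
We keep the rank selection rule of \cite{ada}, store the weight change as a short sum of adapters, and shrink their singular values during training. This strengthens Theorem~2 of \cite{ada} in three ways.
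\begin{enumerate}
\item \emph{Rate and assumptions.} Smoothness and a lower bound on the loss suffice for $O(\beta\Delta/(\theta\eps))$ steps (Theorem~\ref{thm:main}).
\item \emph{Accumulated rank.} In the same number of steps, we obtain an adapter of rank $O(r/\theta)$. The stored rank never exceeds $O((r/\theta)\log(2+\beta\Delta/\eps))$. The algorithm does not need to know $r$.
\item \emph{Noise.} With gradient variance $\sigma^2$, it suffices to use $O(\beta\Delta/(\theta\eps)+\beta\Delta\sigma^2/(\theta\eps)^2)$ samples (Theorem~\ref{thm:stoch}).
\end{enumerate}
The first item alone follows from the classical descent argument under an angle condition. Our contribution is to attain that rate with the rank bounds of the second item. The gradients need not be close to low-rank matrices: $\theta$ can be any positive fraction, and the remaining spectrum is arbitrary. Theorem~\ref{thm:lower} gives the matching lower bounds. We remove the logarithm for convex losses and for bounded per-example gradients, and leave open whether it is needed in general.

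\begin{table}[h]
\centering\footnotesize
\caption{Guarantees with exact gradients, for one layer of smaller dimension $n$. With $\theta=r/n$, rank $r$ always retains enough of the gradient, so our step bound also covers the setting of the second and third rows.}
\begin{tabular}{llll}
\hline
Method & Gradient controlled & Steps & $\rank(W_t-W_0)$\\
\hline
AdaRankGrad \cite{ada} & full & $O(\beta MD^2/(\theta\eps)^2)$ & not controlled\\
GaLore \cite{golore} & full & $O((n/r)^{5/2}\beta\Delta/\eps)$ & not controlled\\
RAC-LoRA \cite{rac} & full & $O((n/r)\beta\Delta/\eps)$ & not controlled\\
LoRA \cite{wang} & factors only & $O(\eps^{-2})$ & $r$\\
Theorem~\ref{thm:main} & full & $O(\beta\Delta/(\theta\eps))$ & $\tilde O(r/\theta)$; output $O(r/\theta)$\\
\hline
\end{tabular}
\end{table}

\section{Related Work and Background}

\paragraph{Low-rank gradient optimization.}
He et al.\ \cite{golore} prove that GaLore converges with exact or large-batch gradients, show that it can fail with small batches, and repair this by random projection. Other guarantees use error feedback \cite{ldadam}, debiasing \cite{gum}, or an adaptive safeguard on the rank \cite{hdl}. In these works the low-rank object is a single step or the optimizer state.

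\paragraph{Low-rank adapters.}
RAC-LoRA \cite{rac} reaches a critical point of the full loss by repeatedly merging adapters into the weights. For a single adapter, Mu and Klabjan \cite{mu} and Wang, Liu and Lui \cite{wang} prove rates for the factorized objective. Their criterion does not bound the part of the gradient orthogonal to the adapter's row and column spaces. Another approach follows each step by a truncated SVD or an approximation of it \cite{psi}. Lemma~\ref{lem:sep} shows that truncation can stall.

\paragraph{Singular value shrinkage.}
Soft thresholding is known to keep iterates low rank for well-conditioned linear systems \cite{bs} and near a minimizer of a convex problem \cite{garber}. Rank bounds for penalized solutions are also known under restricted isometry or restricted strong convexity \cite{mcrae,kim}. These are the closest precedents for our rank bounds. We know of no earlier result that combines such bounds on all iterates with full-gradient convergence for general smooth non-convex losses.

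Our shrinkage operation and its amortized analysis adapt the Misra--Gries summary \cite{mg} and Liberty's Frequent Directions \cite{liberty}. The latter has been applied to preconditioners \cite{sketchy}, and shrinkage of vector weights appears in \cite{llz}. Our rule for choosing among adapters is patience sorting \cite{ad}.

\paragraph{Setting.}
We place the layers on the diagonal of one block matrix $W$ and choose singular vectors within blocks. All operations below preserve this structure. Ranks and squared Frobenius norms add over layers, so an $\eps$-critical point is $\eps$-critical in every layer at once.

We write $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_*$ for the Frobenius, spectral and nuclear norms. We also use the norm $\|A\|_{(r)}=(\sum_{i\le r}\sigma_i(A)^2)^{1/2}$, where singular values are in decreasing order and padded with zeros. Throughout, $\nabla f$ is $\beta$-Lipschitz in Frobenius norm, $f(W_0)-\inf f\le\Delta$ with $\Delta>0$, and $G_t=\nabla f(W_t)$. We use no result from \cite{ada}.

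\section{Method and Main Results}

\subsection{Theoretical Motivation: Low-Rank Steps Accumulate}

The rank selected by AdaRankGrad is the following quantity.

\begin{definition}[Information rank]
For $\theta\in(0,1]$, let
\[
r_\theta(A)=\min\{r\ge1:\|A\|_{(r)}^2\ge\theta\|A\|^2\}.
\]
\end{definition}

A small information rank does not by itself keep the sum of the steps low rank. For a diagonal matrix, let $\mathcal T_K$ denote the truncated SVD, which keeps $K$ entries of largest magnitude.

\begin{lem}[Rank accumulation]\label{lem:sep}
There is an absolute constant $\kappa>0$ with the following property. If $n=\lfloor\kappa\beta\Delta/\eps\rfloor\ge2$, there is a $\beta$-smooth $f:\R^{n\times n}\to[0,\infty)$ with $f(0)\le\Delta$ whose gradient is everywhere diagonal and of rank at most two. For any sequence
\[
W_0=0,\qquad W_{t+1}=\mathcal T_K(W_t-\alpha_tP_tG_t),\qquad 0\le\alpha_t\le1/\beta,
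\]
where the $P_t$ are coordinate projections, every $\eps$-critical iterate has rank $n$.
\end{lem}

Singular vectors of diagonal matrices can be taken along the coordinate axes. The case $K=n$ therefore covers gradient descent, as well as GaLore and AdaRankGrad with exact SVD and plain gradient steps, under any switching rule. If $K<n$, the truncated method never reaches an $\eps$-critical point. On the same loss, our method with $\theta=1$ returns one of rank at most $10$.

A standard observation suggests which rank to aim for. If $X\ne0$ is stationary for $f(W_0+\cdot)+\lambda\|\cdot\|_*$ with $\lambda>0$, then the gradient $G$ of $f$ there has spectral norm $\lambda$, attained at least $\rank X$ times (see, e.g., \cite{garber}). Hence $\rank X\le r_\theta(G)/\theta$. The difficulty is to reach a comparable point quickly through low-rank iterates.

\subsection{Shrinking the Accumulated Update}

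For an SVD $X=\sum_i\sigma_iu_iv_i^\top$ and an integer $K\ge0$, define
\[
\mathcal E_K(X)=\sum_i\min\{\sigma_i,\sigma_{K+1}\}\,u_iv_i^\top .
\]

\begin{lem}[Shrinkage]\label{lem:shrink}
Let $E=\mathcal E_K(X)$ and $s\in[0,1]$. Then $\rank(X-E)\le K$, $\rank(X-sE)\le\rank X$, and
\[
\|X-sE\|_*=\|X\|_*-s\|E\|_*,\quad
\|E\|_*\ge(K+1)\|E\|_2,\quad
\|E\|_*\ge\sqrt{K+1}\,\|E\|.
\]
\end{lem}

A rank-$r$ step of length $\ell$ adds at most $\sqrt r\,\ell$ to the nuclear norm, while a shrinkage of length $\ell$ removes at least $\sqrt{K+1}\,\ell$. For $K\gg r$, the shrinkages are thus much shorter in total than the steps.

This does not yet control the loss. Nuclear norm added while the gradient is small may have to be removed when the gradient is large, and the removal can then cost more than the steps gained. We therefore keep several adapters. Each has a label that can only decrease, and we modify it only when the gradient norm is at most its label.

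\subsection{Adaptive Low-Rank Optimization with Shrinkage}

Algorithm~\ref{alg} has four blocks.
\begin{itemize}
\item \textbf{Block 1} uses the rank rule of \cite{ada}. The switching test differs from theirs in that it compares the projected gradient with the current full gradient.
\item \textbf{Block 2} selects an adapter. A new one is created only when the gradient norm exceeds all existing labels.
\item \textbf{Block 3} shrinks that adapter by a limited amount. If the shrinkage is completed, it also takes the projected gradient step.
\item \textbf{Block 4} compresses all adapters when the gradient is small. Their target ranks form a geometric sequence, which removes the logarithm from the output rank.
\end{itemize}

\begin{algorithm}[t]
\caption{AdaRankShrink}\label{alg}
\small
\begin{algorithmic}
\STATE \textbf{Input:} $W_0$, $\beta$, $\eps>0$, $\theta\in(0,1]$, and a rank cap $r_{\max}\ge1$ (by default $\infty$).
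\STATE \textbf{Initialization:} $\alpha=1/(16\beta)$, $\varsigma=\sqrt\eps/2$, $\bar r=1$, an empty basis $Q$, and an empty list of adapters $X_i$ with labels $c_i$.
\FOR{$t=0,1,\dots$}
\STATE Let $W_t=W_0+\sum_iX_i$. Obtain $G_t$ or an estimate of it, call it $H_t$, and let $p_t=\|H_t\|$.
\IF{$p_t>\varsigma$}
\STATE \textbf{Block 1: Subspace selection}
\IF{$\|Q^\top H_t\|^2<\theta p_t^2$}
\STATE If $r_\theta(H_t)>r_{\max}$, \emph{skip} the rest of this step.
\STATE $Q\gets$ the leading $r_\theta(H_t)$ left singular vectors of $H_t$; $\ \bar r\gets\max\{\bar r,r_\theta(H_t)\}$.
\ENDIF
\STATE \textbf{Block 2: Adapter selection}
\STATE $c\gets$ the smallest of $2\varsigma,4\varsigma,8\varsigma,\dots$ that is at least $p_t$.
\STATE Let $X$ be the adapter with the smallest label $\ge c$, or a new zero adapter if none exists. Set its label to $c$.
\STATE \textbf{Block 3: Shrinkage and update}
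\STATE $E\gets\mathcal E_K(X)$ with $K=\lfloor16\bar r/\theta\rfloor$; $\ \hat G\gets QQ^\top H_t$.
\STATE If $\|E\|\le\alpha c$, set $X\gets X-E-\alpha\hat G$. Otherwise set $X\gets X-\alpha cE/\|E\|$.
\ELSE
\STATE \textbf{Block 4: Compression}
\STATE $E_i\gets\mathcal E_{K_i}(X_i)$ with $K_i=\lfloor16(\bar r/\theta)(\varsigma/c_i)^2\rfloor$ for all $i$; $\ d\gets\sum_i\|E_i\|$.
\STATE If $d\le\alpha\varsigma$, set $X_i\gets X_i-E_i$ for all $i$ and call step $t$ \emph{settled}.
\STATE Otherwise set $X_i\gets X_i-(\alpha\varsigma/d)E_i$ for all $i$.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

We call $\sum_i\rank X_i$ the \emph{stored rank}. It bounds $\rank(W_t-W_0)$. For a run of $T$ steps, let
\[
\Gamma=\max\big(\{1\}\cup\{p_u/p_s:\ s<u<T,\ p_s>\varsigma\}\big)
\]
be the largest factor by which the gradient norm grows.

\begin{theorem}[Convergence and rank of Algorithm~\ref{alg}]\label{thm:main}
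Run Algorithm~\ref{alg} for $T$ steps with $H_t=G_t$ and no cap, and let $r=\max_{t<T}r_\theta(G_t)$.
\begin{enumerate}
\item[(i)] All but at most $512\beta\Delta/(\theta\eps)$ steps are settled, and
\[
\frac1T\sum_{t<T}\|G_t\|^2\le\frac\eps4+\frac{128\beta\Delta}{\theta T}.
\]
\item[(ii)] If step $t$ is settled, then
\[
\|\nabla f(W_{t+1})\|^2\le\eps\qquad\text{and}\qquad\rank(W_{t+1}-W_0)\le\frac{16r}{3\theta}.
\]
\item[(iii)] The stored rank never exceeds $17(r/\theta)(1+\lceil\log_2\Gamma\rceil)$, and $\Gamma^2\le\max\{1,8\beta\Delta/\eps\}$.
\end{enumerate}
\end{theorem}

With exact gradients, one stops at the first settled step. With noise, we return a random iterate.

\begin{theorem}[Stochastic gradients]\label{thm:stoch}
Let $H_t$ average $B$ fresh independent unbiased estimates of $G_t$, each with mean squared error at most $\sigma^2$. For $\delta\in(0,1)$, take
\[
T=\Big\lceil\frac{1024\beta\Delta}{\delta\theta\eps}\Big\rceil,\qquad
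B=\max\Big\{1,\Big\lceil\frac{522\sigma^2}{\delta\theta\eps}\Big\rceil\Big\}.
\]
Draw $\tau$ uniformly from $\{0,\dots,T-1\}$, independently of the run, and let $\bar r$ denote its value at the end of the run.
\begin{enumerate}
\item[(i)] With no cap, the following hold with probability at least $1-\delta$: the point $W_{\tau+1}$ is $\eps$-critical, $\rank(W_{\tau+1}-W_0)\le16\bar r/(3\theta)$, and the stored rank never exceeds $17(\bar r/\theta)(1+\lceil\frac12\log_2T\rceil)$.
\item[(ii)] With $r_{\max}=r$ and $\theta\le1/4$, we have $\bar r\le r$. With probability at least $1-\delta$, either the conclusions of (i) hold or $r_{4\theta}(G_t)>r$ for some $t<T$.
\end{enumerate}
\end{theorem}

All proofs are in Appendix~\ref{app}. We add three comments.

First, $r$ is measured along the path of Algorithm~\ref{alg}, which can differ from that of AdaRankGrad. To obtain a bound in advance, it suffices that $r_\theta(\nabla f(W))\le r$ whenever $W-W_0$ satisfies the worst-case rank bound of Theorem~\ref{thm:main}(iii). This follows by induction on $T$.

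Second, Theorem~\ref{thm:stoch}(ii) involves only the information rank of the true gradients. The noise may have full rank.

Third, Block~3 needs only $\rank\hat G\le\bar r$ and $\langle H_t,\hat G\rangle=\|\hat G\|^2\ge\theta\|H_t\|^2$. Any randomized range finder or two-sided projection that passes this test can be used, with $\bar r$ the largest rank it selects. Besides the frozen weights, only $Q$, the factors of the adapters and a few scalars persist between steps.

\subsection{Two Settings Where One Adapter Suffices}

Write $X_t=W_t-W_0$. The first setting is that of convex losses. It includes the affine gradient model that \cite{ada} uses for a reversible layer, which corresponds to a convex quadratic.

Let $\mathcal P_\lambda(X)$ be obtained from $X-\nabla f(W_0+X)/\beta$ by replacing each singular value $\sigma_i$ with $(\sigma_i-\lambda/\beta)_+$. The next rule is a self-tuning form of proximal gradient homotopy \cite{xz}.

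\begin{theorem}[Convex losses]\label{thm:convex}
Let $f$ be convex and fix an integer $r\ge1$. Set $X_{t+1}=\mathcal P_{\lambda_t}(X_t)$, where $\lambda_t$ is the smallest $\lambda\ge0$ with $\beta\|X_t-\mathcal P_\lambda(X_t)\|\le\lambda\sqrt r$. Whenever $G_t\ne0$, with $\theta_t=\|G_t\|_{(r)}^2/\|G_t\|^2$,
\[
\|G_t\|^2\le\frac{8\beta\Delta}{\theta_t(t+1)},\qquad \rank X_{t+1}\le\frac{9r}{\theta_t}.
\]
\end{theorem}

Here the rank bound depends only on the current gradient, so it falls when the gradient spectrum concentrates.

The second setting has batch size one and no condition on the information rank. The gradient of a fully connected layer on a single input is an outer product, so its nuclear and Frobenius norms agree. For such layers, bounded per-example gradients imply the hypothesis below, with $D$ the sum of the layer bounds.

\begin{theorem}[Batch size one]\label{thm:single}
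Let $H_t$ be conditionally unbiased for $G_t$, with $\|H_t\|_*\le D$ almost surely. Fix $K\ge1$ and $\alpha=\sqrt{\Delta/(2\beta D^2T)}$. Set $Y_t=X_t-\alpha H_t$ and $X_{t+1}=Y_t-\mathcal E_K(Y_t)$. Then $\rank X_t\le K$ for all $t$, and
\[
\frac1T\sum_{t<T}\E\|G_t\|^2\le D\sqrt{\frac{8\beta\Delta}{T}}+\frac{D^2}{K+1}.
\]
\end{theorem}

\section{Lower Bounds}

Every instance below has one layer, starts at $W_0=0$, is $\beta$-smooth, and has gap at most $\Delta$. The output of an algorithm counts as its last query.

\begin{theorem}[Optimality]\label{thm:lower}
Let $\theta\in(0,1]$.
\begin{enumerate}
\item[(i)] For every integer $r\ge1$, there is an instance with $r_\theta(\nabla f(W))\le r$ for all $W$, in which every $\eps$-critical point has rank at least $\lfloor r/\theta\rfloor(1-\eps/(2\beta\Delta))$.
\item[(ii)] There is an absolute constant $\kappa>0$ such that the following holds for $\eps\le\kappa\beta\Delta$, $\sigma\ge0$ and every integer $R\ge1$. For each randomized algorithm, there is an instance with an unbiased oracle of variance at most $\sigma^2$ such that, with probability at least $1/2$, the first
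\[
\kappa\Big(\frac{\beta\Delta}{\theta\eps}+\frac{\beta\Delta\sigma^2}{\theta^2\eps^2}\Big)
\]
queries all have $r_\theta(\nabla f)=1$, and none is an $\eps$-critical point of rank at most $R$.
\item[(iii)] If $\beta\Delta\ge D^2(1+2\ln(K+1))$, there is an instance with an unbiased oracle of nuclear norm at most $D$ in which $\|\nabla f(W)\|^2\ge D^2/(K+1)$ whenever $\rank W\le K$.
\end{enumerate}
\end{theorem}

Part (i) matches the output rank in Theorem~\ref{thm:main}. Part (ii) applies to any method that bounds its output rank by a dimension-free function of the information ranks of the true gradients at its queries. It matches Theorem~\ref{thm:main}, and Theorem~\ref{thm:stoch}(ii) for constant $\delta<1/2$, including the powers of $\theta$. Part (iii) shows that the term $D^2/(K+1)$ in Theorem~\ref{thm:single} is exact, including its constant.

\section{Discussion}

The spectral property that AdaRankGrad uses to compress optimizer states is enough to compress the whole change in the weights. This costs only a constant factor over the step bound for projected gradient descent, and the result is critical for the unrestricted loss.

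One gap remains. For general non-convex losses, our bound on the stored rank exceeds the lower bound by a factor of order $1+\log_2\Gamma$. This factor is constant when the gradient norm never grows by more than a constant factor, but we do not know whether it can always be removed. Like Theorem~2 of \cite{ada}, our results concern plain gradient steps. We have not analyzed Adam updates or tested the method experimentally.

\appendix
\section{Proofs}\label{app}

\subsection{Proof of Lemma~\ref{lem:sep}}

Put $N=n-1$ and denote the diagonal of $W$ by $(z,x_1,\dots,x_N)$. Let $\chi(s)=\sin^2(\pi s)$ on $[0,1]$ and $\chi=0$ elsewhere. Let $\phi(x)=1-\sin x$ for $x\le\pi/2$ and $\phi=0$ elsewhere. Define
\[
F(W)=\int_z^\infty\min\{1,(N+1-s)_+\}\,ds+\sum_{j=1}^N\chi(z-j+1)\phi(x_j).
\]
Then $F\ge0$ and $F(0)=N+\frac12$. At most one term of the sum contributes to the gradient at any point, so $\nabla F$ is diagonal with at most two nonzero entries. The function is $C^1$ and piecewise $C^2$. On each piece, its Hessian is supported on a $2\times2$ block with absolute row sums at most $1+4\pi^2+\pi<64$. Thus $F$ is $64$-smooth.

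Consider the iteration on $F$ with step sizes at most $1/64$. The iterates are diagonal. Each $x_j$ stays nonnegative, and a gradient step cannot decrease it. Since $0\le\phi(x_j)\le1$, a gradient step moves each coordinate by at most $(1+\pi)/64<1/8$.

\emph{The gradient is large while $z\le N$.} If $|\partial_zF|<1/2$, then $\chi'(z-j+1)\phi(x_j)>1/2$ for some $j$, and hence also $\chi'(z-j+1)>1/2$. We have $\chi\ge(\chi')^2/(4\pi^2)$, and $|\phi'|\ge\phi$ on $[0,\infty)$. Therefore
\[
|\partial_{x_j}F|=\chi|\phi'|\ge\frac{\chi'\cdot\chi'\phi}{4\pi^2}>\frac1{16\pi^2}>\frac1{160}.
\]
In either case, $\|\nabla F\|>1/160$.

\emph{Reaching $z>N$ requires full rank.} Fix $j$ and consider the first step that takes $z$ above $j-5/8$. It starts from $z\in(j-3/4,j-5/8]$, where $\chi'(z-j+1)>2$. Since $z$ increases, $\partial_zF<0$. This forces $\phi(x_j)<1/2$, so $x_j>\pi/6>1/2$.

Truncation never removes an entry larger than $1/2$. Otherwise, $K+1$ entries would exceed $1/2$ in magnitude before truncation. They would all be nonzero in the preceding iterate, whose rank is at most $K$. Hence $x_j>1/2$ from then on, and every iterate with $z>N$ has rank $n$.

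Finally, set $f(W)=(\beta\ell^2/64)F(W/\ell)$ with $\ell=64\cdot160\sqrt\eps/\beta$. This function is $\beta$-smooth, and $\nabla f(W)=160\sqrt\eps\,\nabla F(W/\ell)$. Step sizes at most $1/\beta$ for $f$ correspond to step sizes at most $1/64$ for $F$. With $\kappa=1/(64\cdot160^2)$, we have $f(0)\le\Delta$. \qed

\subsection{Proof of Lemma~\ref{lem:shrink}}

The singular values of $X-sE$ are the nonnegative numbers $\sigma_i-s\min\{\sigma_i,\sigma_{K+1}\}$. This proves both rank claims and the identity. The first $K+1$ singular values of $E$ all equal $\|E\|_2$, which gives the first inequality. The second follows from $\|E\|^2\le\|E\|_2\|E\|_*\le\|E\|_*^2/(K+1)$. \qed

\subsection{Proof of Theorems~\ref{thm:main} and~\ref{thm:stoch}}

We first analyze an arbitrary sequence of errors $\xi_t=H_t-G_t$. Call a run \emph{regular} if there is no cap, or if $\theta\le1/4$ and $r_{4\theta}(G_t)\le r_{\max}$ for all $t<T$.

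\paragraph{Step 1: A decreasing potential.}
Let $\Phi_t$ be the value at the start of step $t$ of
\[
\Phi=f(W)-\inf f+\mu\sum_ic_i\|X_i\|_*,\qquad \mu=\frac38\sqrt{\theta/\bar r}.
\]
We call the last term the penalty. Clearly $\Phi_t\ge0$ and $\Phi_0\le\Delta$. We claim that on a regular run,
\begin{equation}\label{eq:step}
\Phi_{t+1}-\Phi_t\le-\frac{\theta}{128\beta}\max\{p_t,\varsigma\}^2\,\mathbf 1\{t\text{ is not settled}\}+\frac{\|\xi_t\|^2}{2\beta}.
\end{equation}
Blocks 1 and 2 can only increase $\bar r$, lower a label, or add a zero adapter. None of these increases $\Phi$, so below we use the updated $\mu$ and labels. For $U=W_{t+1}-W_t$, smoothness and Young's inequality give
\[
f(W_{t+1})-f(W_t)\le\langle H_t,U\rangle+\beta\|U\|^2+\frac{\|\xi_t\|^2}{2\beta}.
\]
Let $J$ be $\langle H_t,U\rangle+\beta\|U\|^2$ plus the change of the penalty in Block 3 or 4. Lemma~\ref{lem:shrink} and the choices of $K$ and $K_i$ give
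\begin{equation}\label{eq:release}
\mu\|E\|_*\ge\tfrac32\|E\|,\qquad \mu c_i\|E_i\|_*\ge\tfrac32\varsigma\|E_i\|.
\end{equation}
In Block 3, we also have $p_t\le c<2p_t$. Recall that $\beta\alpha=1/16$.

\emph{Block 3 with $\|E\|\le\alpha c$.} Here $U=-E-\alpha\hat G$. Since $\rank\hat G\le\bar r$ and $\sqrt\theta\,p_t\le\|\hat G\|$,
\[
\mu c\|\hat G\|_*\le\tfrac38\sqrt\theta\cdot2p_t\|\hat G\|\le\tfrac34\|\hat G\|^2.
\]
By Lemma~\ref{lem:shrink}, the triangle inequality and \eqref{eq:release}, the penalty changes by at most $-\frac32c\|E\|+\frac34\alpha\|\hat G\|^2$. The other two terms satisfy
\begin{align*}
\langle H_t,U\rangle&\le c\|E\|-\alpha\|\hat G\|^2,\\
\beta\|U\|^2&\le2\beta\|E\|^2+2\beta\alpha^2\|\hat G\|^2\le\tfrac18c\|E\|+\tfrac18\alpha\|\hat G\|^2.
\end{align*}
Adding the three bounds gives $J\le-\frac18\alpha\|\hat G\|^2\le-\theta p_t^2/(128\beta)$.

\emph{Block 3 with $\|E\|>\alpha c$.} Now $\|U\|=\alpha c$. By Lemma~\ref{lem:shrink} and \eqref{eq:release}, the penalty falls by at least $\frac32\alpha c^2$. Hence
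\[
J\le\big(1+\tfrac1{16}-\tfrac32\big)\alpha c^2=-\tfrac7{16}\alpha c^2\le-\frac{\theta p_t^2}{128\beta}.
\]

\emph{Block 4.} Put $\ell=\min\{d,\alpha\varsigma\}$. Then $\|U\|\le\ell$, and the penalty falls by at least $\frac32\varsigma\ell$. Since $p_t\le\varsigma$,
\[
J\le\varsigma\ell+\beta\ell^2-\tfrac32\varsigma\ell\le-\tfrac7{16}\varsigma\ell\le0.
\]
If the step is not settled, then $\ell=\alpha\varsigma$, so $J\le-\theta\varsigma^2/(128\beta)$.

\emph{A skipped step.} The potential does not change. By regularity and $2\sqrt\theta\le1$,
\[
\sqrt\theta\,p_t>\|H_t\|_{(r_{\max})}\ge2\sqrt\theta\,\|G_t\|-\|\xi_t\|\ge2\sqrt\theta\,p_t-2\|\xi_t\|.
\]
Thus $\|\xi_t\|^2>\theta p_t^2/4$, and the right side of \eqref{eq:step} is nonnegative.

This proves \eqref{eq:step}. Summing over $t$ gives
\begin{equation}\label{eq:sum}
\sum_{t<T\text{ not settled}}\max\{p_t,\varsigma\}^2\le\frac{128\beta\Delta+64\sum_{t<T}\|\xi_t\|^2}{\theta}.
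\end{equation}

\paragraph{Step 2: The stored rank.}
The rank of an adapter can increase only in the first case of Block 3, after which it is at most $K+\bar r\le17\bar r/\theta$. The labels remain distinct, because an adapter that already has label $c$ is the one selected.

Suppose that the $k$th adapter, $k\ge2$, is created at step $u$ with label $c$. The $k-1$ existing labels are distinct dyadic multiples of $\varsigma$ below $c$, so one of them is at most $2^{1-k}c$. It was assigned at a step $s<u$ with $\varsigma<p_s\le2^{1-k}c$. As $p_u>c/2$, we get $\Gamma>2^{k-2}$, that is, $k\le1+\lceil\log_2\Gamma\rceil$. Therefore, throughout the run,
\begin{equation}\label{eq:peak}
\sum_i\rank X_i\le\frac{17\bar r}{\theta}\big(1+\lceil\log_2\Gamma\rceil\big).
\end{equation}

\paragraph{Step 3: Settled steps.}
After a settled step, $\rank X_i\le K_i$ for every $i$. The labels are distinct elements of $\{2\varsigma,4\varsigma,\dots\}$, and the step has length at most $\alpha\varsigma$. Hence
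\begin{align}
\rank(W_{t+1}-W_0)&\le\frac{16\bar r}{\theta}\sum_{k\ge1}4^{-k}=\frac{16\bar r}{3\theta},\label{eq:out}\\
\|\nabla f(W_{t+1})\|&\le\varsigma+\|\xi_t\|+\beta\alpha\varsigma=\tfrac{17}{32}\sqrt\eps+\|\xi_t\|.\label{eq:crit}
\end{align}

\paragraph{Step 4: Exact gradients.}
Here $\xi_t=0$ and $\bar r\le r$. Each term on the left of \eqref{eq:sum} is at least $\eps/4$, and each settled step has $\|G_t\|^2\le\eps/4$. This gives part (i) of Theorem~\ref{thm:main}. Part (ii) follows from \eqref{eq:out} and \eqref{eq:crit}. Smoothness and \eqref{eq:step} give
\[
p_t^2\le2\beta(f(W_t)-\inf f)\le2\beta\Phi_t\le2\beta\Delta.
\]
Thus $\Gamma^2\le\max\{1,2\beta\Delta/\varsigma^2\}$, which together with \eqref{eq:peak} proves (iii).

\paragraph{Step 5: Stochastic gradients.}
Let $Z=(512\beta\Delta+256\sum_{t<T}\|\xi_t\|^2)/(\theta\eps)$. On a regular run, \eqref{eq:sum} shows that at most $Z$ steps are not settled and that $\Gamma^2\le\max\{1,Z\}$. Conditional on such a run, the probability that $Z>T$ or that $\tau$ is not settled is therefore at most $Z/T$. Since $\E\|\xi_t\|^2\le\sigma^2/B$, the probability that the run is regular and at least one of the events
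\[
Z>T,\qquad \tau\text{ is not settled},\qquad \|\xi_\tau\|^2>\eps/5
\]
occurs is at most
\[
\frac{\E Z}{T}+\frac{5\sigma^2}{B\eps}\le\frac{512\beta\Delta}{\theta\eps T}+\frac{261\sigma^2}{B\theta\eps}\le\delta.
\]
On a regular run where none of them occurs, $\Gamma\le\sqrt T$. As $17/32+1/\sqrt5<1$, the conclusions follow from \eqref{eq:peak}--\eqref{eq:crit}. Every run without a cap is regular, which gives part (i) of Theorem~\ref{thm:stoch}. In part (ii), an irregular run is exactly the stated alternative. \qed

\subsection{Proof of Theorem~\ref{thm:convex}}

The map $\mathcal P_\lambda$ is the proximal gradient map with step $1/\beta$ for $F_\lambda=f(W_0+\cdot)+\lambda\|\cdot\|_*$. We use two standard facts \cite{beck}: this map is nonexpansive when $f$ is convex and $\beta$-smooth, and
\[
F_\lambda(\mathcal P_\lambda(X))\le F_\lambda(X)-\tfrac\beta2\|X-\mathcal P_\lambda(X)\|^2.
\]
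The function $\lambda\mapsto\beta\|X_t-\mathcal P_\lambda(X_t)\|$ is continuous and bounded, and equals $\|G_t\|$ at zero. So $\lambda_t$ exists, is positive if $G_t\ne0$, and satisfies $\beta\|X_t-X_{t+1}\|=\lambda_t\sqrt r$. By nonexpansiveness,
\[
\beta\|X_{t+1}-\mathcal P_{\lambda_t}(X_{t+1})\|\le\beta\|X_t-X_{t+1}\|=\lambda_t\sqrt r,
\]
so $\lambda_{t+1}\le\lambda_t$. It follows that $F_{\lambda_{t+1}}(X_{t+1})\le F_{\lambda_t}(X_t)-r\lambda_t^2/(2\beta)$. Summing and using $X_0=0$ gives $(t+1)r\lambda_t^2\le2\beta\Delta$.

Let $V=\beta(X_t-X_{t+1})-G_t$. By the definition of $\mathcal P_\lambda$, the singular values of $V$ are at most $\lambda_t$, and at least $\rank X_{t+1}$ of them equal $\lambda_t$. Consequently,
\[
\sqrt{\theta_t}\,\|G_t\|=\|G_t\|_{(r)}\le\beta\|X_t-X_{t+1}\|+\|V\|_{(r)}\le2\lambda_t\sqrt r,
\]
which proves the gradient bound. The rank bound follows from
\[
\lambda_t\sqrt{\rank X_{t+1}}\le\|V\|\le\lambda_t\sqrt r+\|G_t\|\le3\lambda_t\sqrt{r/\theta_t}.
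\]
\qed

\subsection{Proof of Theorem~\ref{thm:single}}

Put $E_t=\mathcal E_K(Y_t)$. Lemma~\ref{lem:shrink} gives $\rank X_t\le K$ and $\|X_{t+1}\|_*\le\|X_t\|_*+\alpha D-\|E_t\|_*$. Hence $\sum_{t<T}\|E_t\|_*\le\alpha DT$.

Weyl's inequality gives $\|E_t\|_2=\sigma_{K+1}(X_t-\alpha H_t)\le\alpha D$, so $\|E_t\|^2\le\alpha D\|E_t\|_*$. Jensen's inequality gives $\|G_t\|_*\le D$, so $|\langle G_t,E_t\rangle|\le D\|E_t\|_2\le D\|E_t\|_*/(K+1)$. Applying smoothness to the displacement $-\alpha H_t-E_t$, we obtain
\[
f(W_{t+1})\le f(W_t)-\alpha\langle G_t,H_t\rangle+\beta\alpha^2D^2+\Big(\frac{D}{K+1}+\beta\alpha D\Big)\|E_t\|_*.
\]
Summing, taking expectations and dividing by $\alpha T$ gives
\[
\frac1T\sum_{t<T}\E\|G_t\|^2\le\frac{\Delta}{\alpha T}+2\beta\alpha D^2+\frac{D^2}{K+1}.
\]
Substituting $\alpha$ completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

\paragraph{Part (i).}
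Let $s=\lfloor r/\theta\rfloor$ and $f(W)=\frac\beta2\|W-aI_s\|^2$ on $\R^{s\times s}$, with $a^2=2\Delta/(\beta s)$. Every $s\times s$ matrix satisfies $\|A\|_{(r)}^2\ge(r/s)\|A\|^2\ge\theta\|A\|^2$. By the Eckart--Young theorem,
\[
\|\nabla f(W)\|^2\ge\beta^2a^2(s-\rank W)=2\beta\Delta\Big(1-\frac{\rank W}{s}\Big),
\]
which gives the claim.

\paragraph{Part (ii).}
We use the lower bounds of \cite[Theorem~2]{carmon} and \cite[Theorem~3]{arjevani}, the latter in the constant-probability form established by its proof. They provide an absolute constant $\kappa'>0$ with the following property. For $\eps'\le\kappa'\beta\Delta'$, there is a dimension $q$ such that, for every randomized algorithm, some $\beta$-smooth $h:\R^q\to\R$ with gap at most $\Delta'$ and some unbiased oracle of variance at most $\sigma^2$ force, with probability at least $1/2$,
\[
\|\nabla h\|^2>\eps'\quad\text{at each of the first }\ \kappa'\Big(\frac{\beta\Delta'}{\eps'}+\frac{\beta\Delta'\sigma^2}{\eps'^2}\Big)\text{ queries.}
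\]
If $\theta>1/2$, take $\eps'=\eps$, $\Delta'=\Delta$ and $f=h$ on $\R^{q\times1}$. All gradients have rank at most one, and the claim follows.

If $\theta\le1/2$, take $\eps'=4\theta\eps$ and $\Delta'=\Delta/2$. For $W\in\R^{(q+2R)\times(1+2R)}$, let $x$ be its upper left $q\times1$ block and $Y$ its lower right $2R\times2R$ block. With $a=\sqrt{2\eps/R}/\beta$, define
\[
f(W)=h(x)+\psi(Y),\qquad \psi(Y)=\int_0^{\|Y-aI\|}\min\{\beta s,\sqrt{2\eps}\}\,ds.
\]
The Huber function $\psi$ is nonnegative and $\beta$-smooth, with $\|\nabla\psi\|^2\le2\eps$. Also $\psi(0)\le3\eps/\beta\le\Delta/2$ when $\kappa\le1/6$. So $f$ is $\beta$-smooth with gap at most $\Delta$. Its oracle combines the oracle for $h$ with exact evaluations of $\psi$ and $\nabla\psi$.

If $\rank W\le R$, then $\rank Y\le R$ and $\|Y-aI\|\ge a\sqrt R=\sqrt{2\eps}/\beta$. Thus $\|\nabla\psi(Y)\|^2=2\eps$, and $W$ is not $\eps$-critical.

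If $\|\nabla h(x)\|^2>4\theta\eps$, then $(1-\theta)\|\nabla h(x)\|^2\ge\theta\|\nabla\psi(Y)\|^2$. This gives
\[
\|\nabla f(W)\|_2^2\ge\|\nabla h(x)\|^2\ge\theta\|\nabla f(W)\|^2,
\]
so $r_\theta(\nabla f(W))=1$. Since $\psi$ is fixed and known, an algorithm for $f$ defines an algorithm for $h$ with the same number of queries. The cited bound finishes the proof.

\paragraph{Part (iii).}
On $\R^{(K+1)\times(K+1)}$, with $\nu=2D/\beta$, let
\[
A(W)=\exp\Big(-\frac{W+W^\top}{2\nu}\Big),\qquad u(W)=\nu\ln\tr A(W),\qquad \rho(W)=\frac{A(W)}{\tr A(W)}.
\]
Then $\nabla u=-\rho$, and $u$ is $1/\nu$-smooth \cite{nesterov}. The matrix $\rho$ is positive semidefinite with trace one, so $1/(K+1)\le\|\rho\|^2\le1$. Put $w(s)=\min\{1,(1+s/\nu)_+\}$ and
\[
f(W)=D\int_{-\infty}^{u(W)}w(s)\,ds,\qquad\text{so that}\quad\nabla f=-Dw(u)\rho.
\]
Both $w\circ u$ and $\rho$ are $1/\nu$-Lipschitz and bounded in norm by one. Hence $f$ is smooth with constant $2D/\nu=\beta$. Moreover, $f\ge0$ and $f(0)=(D^2/\beta)(1+2\ln(K+1))\le\Delta$.

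The oracle draws a vector $v$ from an orthonormal eigenbasis of $\rho$, with probability equal to its eigenvalue, and returns $-Dw(u)vv^\top$. It is unbiased and has nuclear norm at most $D$.

If $\rank W\le K$, some unit vector $y$ has $Wy=0$, and so $y^\top(W+W^\top)y=0$. Then $A(W)$ has an eigenvalue at least one, which gives $u(W)\ge0$ and $w(u(W))=1$. Therefore $\|\nabla f(W)\|^2=D^2\|\rho\|^2\ge D^2/(K+1)$. \qed

\end{document}
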